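# Blockwise Query Lower Bounds for Decentralized Zeroth-Order Minimax Optimization, and When They Are Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ZOMA framework of Cai, Zhao, Armacki, Chen and Sayed solves nonconvex Polyak–Łojasiewicz minimax problems over $K$ agents using only function values. With coordinate-wise estimators, each agent makes $O(d\kappa^3\varepsilon^{-3}/K)$ queries on stochastic problems and $O(d\kappa^2\sqrt{N/K}\,\varepsilon^{-2})$ queries on local sums of $N$ terms. Here $d=d_1+d_2$ adds the dimensions of the two players. We study how far these costs can be lowered under the same assumptions. Our criterion is stationarity of the value function, which the ZOMA proofs certify. Suppose that $\varepsilon$ is small, the condition number $\kappa$ exceeds an absolute constant, and both dimensions exceed $\varepsilon^{-2}$ by a logarithmic factor. Up to constants, the optimal per-agent cost is then

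1. $(d_1\kappa^{1/2}+d_2\kappa^{3/2})\,\varepsilon^{-3}/K$ for stochastic problems;
2. $(d_1\kappa^{1/2}+d_2\kappa)\sqrt{N/K}\,\varepsilon^{-2}$ for finite sums with $KN\ge\kappa^2$;
3. $d_1\min\{N,\sqrt{\kappa N/K}\}\,\varepsilon^{-2}$ for finite sums with $d_1\ge\kappa^2d_2$.

The lower bounds hold for all randomized algorithms, with exact values, unlimited sample reuse and free communication. The upper bounds come from a method that treats its estimation error in the minimizing variable as a displacement of a proximal center.

## I. Introduction

Zeroth-order (ZO) methods are used when a loss can be evaluated but not differentiated. In robust and fair learning, the loss is often spread over a network and couples a large model with a smaller adversary. This leads to the problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k=\mathbb E_\xi\, Q_k(\cdot\,;\xi).\tag{1}$$

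The cost $J$ may be nonconvex in $x$, and it satisfies a Polyak–Łojasiewicz (PL) inequality in $y$. In the **finite-sum** setting, $\xi$ is uniform on $N$ local samples. In the **stochastic** setting its law is arbitrary, and we set $N=\infty$.

Cai et al. [1] developed the ZOMA family of methods for (1). In their rates, one power of $\kappa$ multiplies a function of the total dimension. We show that the optimal cost attaches different powers of $\kappa$ to $d_1$ and $d_2$.

### A. Related works

**ZO minimax methods.** Wang et al. [2] gave upper bounds that separate $d_1$ from $d_2$, without variance reduction. Xu et al. [3] obtained $O(d\kappa^3\varepsilon^{-3})$ with variance reduction, and [1] extended this rate to networks and PL costs.

**First-order (FO) complexity.** For strongly concave problems, Zhang, Wu and Yang [4] proved an $\Omega(\kappa^{3/2}\varepsilon^{-3})$ bound for zero-respecting methods, which matches [5]. For sums of $n$ terms, the FO complexity is governed by $\min\{\kappa\sqrt n,n^{3/4}\sqrt\kappa\}\varepsilon^{-2}$ [6], [7]. Deterministic PL problems cost $\kappa\varepsilon^{-2}$ gradients [8], [9]. These results count full gradients, so they do not determine the number of function values.

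**ZO lower bounds.** For minimization, Xia and Yuan [10] proved $\Omega(d\varepsilon^{-2})$ with exact values and $\Omega(d\varepsilon^{-4})$ with Lipschitz samples. Like theirs, our instance combines a chain in the style of [11] with a gated workspace. Tying a stretched dual variable to the primal one is the idea behind the lifting in [4].

These works leave three questions.

**Q1:** *Is the ZO cost of (1) simply $d$ times the FO cost?*

**Q2:** *Must the dimension of the minimizing player be multiplied by a power of $\kappa$?*

**Q3:** *Do more agents always lower the optimal per-agent cost?*

**Table I.** Leading per-agent query costs. The problem constants and ZOMA's network factors are suppressed. The last column holds under the conditions of Corollary 1, which include high dimension and small $\varepsilon$.

| Regime | ZOMA, coordinate-wise [1] | Optimal order |
|---|---|---|
| Stochastic | $d\kappa^3\varepsilon^{-3}/K$ | $(d_1\kappa^{1/2}+d_2\kappa^{3/2})\varepsilon^{-3}/K$ |
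| Finite-sum, $KN\ge\kappa^2$ | $d\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$ | $(d_1\kappa^{1/2}+d_2\kappa)\sqrt{N/K}\,\varepsilon^{-2}$ |
| Finite-sum, $d_1\ge\kappa^2d_2$ | $d\kappa^2\sqrt{N/K}\,\varepsilon^{-2}$ | $d_1\min\{N,\sqrt{\kappa N/K}\}\varepsilon^{-2}$ |

### B. Novelty and challenges

- The lifting in [4] puts all noise in the $y$-gradient. To charge $d_1$, we put noise in the $x$-gradient and let the motion of $y$ renew it. This must preserve concavity on the whole space. One exact value then involves many hidden vectors at once, and we bound its total information with a determinant identity.

- Our method combines smoothed descent–ascent [8], [12] with the PAGE estimator [13]; see [14] for a related combination. A direct error analysis asks for both gradients to accuracy $\varepsilon/\sqrt\kappa$. We show that accuracy $\varepsilon$ suffices for $x$, because its error can be absorbed exactly into the proximal center. For small sums we use the known fact that random directions pay for average curvature [15], [16].

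### C. Contributions

- Theorem 1 is a high-dimensional lower bound that is joint in $d_1,d_2,\kappa,K,N$, the noise level and $\varepsilon$.
- Theorem 2 gives upper bounds valid in every dimension.
- The bounds match in the three regimes of Table I. There, the answers to Q1 and Q3 are no, and the answer to Q2 is a factor $\sqrt\kappa$ once the data are plentiful.

**Paper organization.** Section II fixes the model. Section III describes the instance and the method, and Section IV states the results. The appendices contain the proofs.

**Notation.** We write $z=(x,y)$. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## II. Preliminaries

### A. Assumptions

Let $P(x)=\max_yJ(x,y)$ and $P^\star=\inf P$. Define
$$G(z)=P(x)-J(z),\qquad U(z)=P(x)-P^\star+G(z).$$
The following are Assumptions 1–3 of [1], with the initial gap made explicit. The symbol $\bullet$ stands for either $x$ or $y$.

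**Assumption 1.** $\|\nabla_yJ\|^2\ge2\nu G$ everywhere, and $U(z_0)\le\Delta$ at the starting point.

**Assumption 2.** Each $Q_k(\cdot\,;\xi)$ is continuously differentiable, and
$$\mathbb E\|\nabla_\bullet Q_k(z;\xi)-\nabla_\bullet Q_k(z';\xi)\|^2\le L^2\|z-z'\|^2.$$
We set $\kappa=L/\nu\ge1$.

**Assumption 3.** $\nabla_\bullet Q_k(z;\xi)$ has mean $\nabla_\bullet J_k(z)$ and variance at most $\sigma^2$, where $\sigma>0$.

### B. Oracle and criterion

A query returns one exact value $Q_k(z;\xi)$. The sample may be new or reused, and in the finite-sum setting it may be chosen freely. The goal is a point $\hat z$ with

$$\mathbb E\,\mathcal E(\hat z)\le\varepsilon^2,\qquad \mathcal E(z)=\|\nabla P(x)\|^2+\kappa L\,G(z).\tag{2}$$

The proofs of both theorems of [1] bound $\mathcal E$, and deduce game stationarity from it in their last step. Let $\mathrm{FC}^\star$ be the least worst-case expected number of queries needed for (2), divided by $K$.

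A *large batch of accuracy $\delta$* consists of
$$m(\delta)=K\min\{N,\lceil\sigma^2/(K\delta^2)\rceil\}$$
samples, split equally among the agents. An agent draws its share independently, or uses all its data if the share is $N$. Each block of the batch gradient is unbiased and has variance at most $\delta^2$. We put
$$M_x=m(\varepsilon),\qquad M_y=m(\varepsilon/\sqrt\kappa),\qquad T=L\Delta/\varepsilon^2 .$$
Note that $M_x\le M_y\le2\kappa M_x$.

## III. Development of the Instance and the Method

### A. The hard instance

Fix smooth nonincreasing functions $\phi,\psi:[0,\infty)\to[0,\infty)$. We require $\phi=1$ on $[0,1]$ and $\phi=0$ on $[2,\infty)$. The function $\psi$ is constant near $0$, has compact support, and satisfies $\psi'=-1$ on $[1,32]$.

The cutoff $\pi_\ell(v)=\phi(\|v\|/(4\ell))\,v$ is the identity for $\|v\|\le4\ell$. It satisfies
$$\|\pi_\ell(v)\|\le\min\{\|v\|,8\ell\},\qquad\|D\pi_\ell\|\le C,\qquad\|D^2\pi_\ell\|\le C/\ell .$$

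The parameters are positive integers $n,q,r,R$ and a real $\bar\kappa\ge1$. The instance has one of two types:

- the *primal type* has $\varsigma=1$ and $\lambda=1$;
- the *dual type* has $\varsigma=-1$ and $\lambda=\sqrt{\bar\kappa}$.

Let $A$ be a large constant, and let $\theta_0$ be an integer constant much larger than $A$. Set
$$\theta=\theta_0\big\lceil\sqrt{n/\bar\kappa}\,/\lambda\big\rceil,\qquad S=4\theta R,\qquad\ell=\theta\sqrt{\bar\kappa}/\lambda\ge\theta .$$

**Hidden data.** Draw $u_1,\dots,u_S$ uniformly from the ball of radius $8$ in $\mathbb R^r$. Draw $q\times R$ matrices $Z_0,\dots,Z_n$ with $\mathcal N(0,1/q)$ entries. All draws are independent. Define
$$V=[v_1,\dots,v_R]=10Z_0,\qquad V_i=V+\tfrac{\sqrt n}{4}Z_i,\qquad\bar V=\tfrac1n\textstyle\sum_{i=1}^nV_i .$$
We call the columns $v_l$ *keys*.

**Chain.** The variables are $a_1,\dots,a_S\in\mathbb R^r$, a clock $t\in\mathbb R$, a workspace $w\in\mathbb R^q$, and a selector $s\in\mathbb R^R$.

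For $1\le j\le S$, let $\rho_j=\|a_j-u_j\|$ and $\phi_j=\phi(\rho_j)$. Set $\phi_j=1$ for $j\le0$ and $\phi_j=0$ for $j>S$. Stage $j=4\theta l$ carries *lock* $l$ and has $\omega_j=\phi(\|w-v_l\|)$. All other stages have $\omega_j=1$. Define
$$\chi_j=\phi(\rho_j/2)+\phi_{j+1}+\phi_{j-1}\omega_j,$$
$$F=\sum_{j=1}^S\Big[(\|a_j\|-8)_+^2-\psi(\rho_j)\chi_j\Big]+\sum_{j\in\mathbb Z}(1-2\phi_j)\int_0^t(1-|\tau-j|)_+\,d\tau .$$

**Coupling.** Let $\gamma(t)\in\mathbb R^R$ have entries $\gamma_l(t)=\theta\,\phi(|t-4\theta l|/\theta)$. At most one entry is nonzero, so $\|\gamma\|\le\theta$, $\|\gamma'\|\le C$ and $\|\gamma''\|\le C/\theta$. For a $q\times R$ matrix $W$, put
$$\Xi=\tfrac12\|s\|^2-\langle\pi_\theta(s),\gamma(t)\rangle+\tfrac12\|\gamma(t)\|^2+A\bar\kappa(\|s\|-2\theta)_+^2,$$
$$H_W=F-\Xi+\varsigma A\Big[\tfrac12\|w\|^2-\tfrac1\theta\langle W\pi_\theta(s),\pi_\ell(w)\rangle\Big].\tag{3}$$

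The components are the functions $H_{V_i}$, and their mean is $H=H_{\bar V}$. The variables are assigned to the players as follows:

- primal type: $x=(a,t,w)$ and $y=\sqrt{\bar\kappa}\,s$;
- dual type: $x=(a,t)$ and $y=\sqrt{\bar\kappa}\,(s,w)$.

The clock settles at the first unfinished stage, and the selector follows the clock. The selector then decides which key attracts the workspace. Each component sees that key under noise of size $\sqrt n$, so a lock costs about $nq$ queries. Stretching $s$ by $\sqrt{\bar\kappa}$ lets the locks be closely spaced while the components stay smooth.

### B. The matching method

We scale so that $L=1$ and describe the method with directional derivatives. Appendix C replaces each of these by two function values. Both routines return a uniformly random member of $z_0,\dots,z_{I-1}$, where $I$ is their number of iterations.

**Routine A (sketched descent–ascent).** Let $m_0=\lceil(d_1+\kappa d_2)/\kappa^2\rceil$ and $\eta=c/\kappa^2$. Repeat:

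1. Draw a large batch of accuracy $\varepsilon$, and let $g$ denote its $x$-gradient at $(x,y)$. Draw independent standard Gaussian vectors $o_1,\dots,o_{m_0}$. Measure only the numbers $\langle g,o_i\rangle$, and set
$$x^+=x-\frac{\eta}{m_0}\sum_i\langle g,o_i\rangle o_i .$$
2. Set $y^+=y+g'$, where $g'$ is the $y$-gradient at $(x^+,y)$ of a new large batch of accuracy $\varepsilon/\kappa$.

**Routine B (smoothed descent–ascent with separate estimators).** For a small constant $\alpha$, let
$$\beta=\frac{\alpha}{1280\kappa},\quad b_x=\big\lceil\sqrt{M_x/\kappa}\big\rceil,\quad p_x=\frac\beta{b_x},\quad b_y=\big\lceil\sqrt{M_y}\big\rceil,\quad p_y=\frac1{b_y}.$$
Put $\delta_x=\varepsilon$ and $\delta_y=\varepsilon/\sqrt\kappa$. Start from the center $\zeta=x$ and large-batch gradients $g^\bullet$ of accuracy $\delta_\bullet$. Repeat:

1. Set $x^+=x-\alpha(g^x+2(x-\zeta))$, $\ y^+=y+\frac\alpha{10}g^y$, and $\zeta^+=\zeta+\beta(x-\zeta)$.
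2. For each block, with probability $p_\bullet$ replace $g^\bullet$ by a large-batch gradient of accuracy $\delta_\bullet$ at $z^+$. Otherwise, add to $g^\bullet$ the average of $b_\bullet$ independent differences $\nabla_\bullet Q_k(z^+;\xi)-\nabla_\bullet Q_k(z;\xi)$, with $k$ uniform and $\xi$ new.

The agents share a random seed and compute sums along a spanning tree. An iteration takes $O(D)$ communication rounds on a connected network of diameter $D$. In expectation, each agent makes a $1/K$ share of the queries.

## IV. Main Results

### A. Lower bound

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Suppose that*
$$\kappa\ge C,\qquad T\ge C\big(1+\sqrt{M_x/\kappa}\big),\qquad\min\{d_1,d_2\}\ge CT\log(dTM_y).\tag{4}$$
*Consider any randomized algorithm that attains $\mathbb E\|\nabla P(\hat x)\|^2\le\varepsilon^2$ on all instances satisfying Assumptions 1–3. On some such instance, its expected total number of queries is at least*
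$$c\,T\Big(d_1\min\{M_x,\sqrt{\kappa M_x}\}+d_2\min\{M_y,\kappa\sqrt{M_y}\}\Big).$$
*This instance can be chosen with $J$ $\nu$-strongly concave in $y$ and every sample function $L$-smooth.*

### B. Upper bounds

**Theorem 2.** *Let Assumptions 1–3 hold and $T\ge1$. Put $B=d_1M_x+d_2\kappa^2m(\varepsilon/\kappa)$. In all dimensions,*
$$K\cdot\mathrm{FC}^\star\le CTB,\tag{5}$$
$$K\cdot\mathrm{FC}^\star\le CT\Big(d_1\big(\kappa+\sqrt{\kappa M_x}\big)+d_2\kappa\sqrt{M_y}\Big)+CB.\tag{6}$$
*The two methods use $O(D\kappa^2T)$ and $O(D(\kappa T+\kappa^2))$ rounds, respectively.*

**Corollary 1.** *Let Assumptions 1–3 and (4) hold.*

*(i) If $N=\infty$, $\sigma^2\ge\max\{K,\kappa\}\varepsilon^2$ and $T\ge\kappa^{5/2}\sigma/\varepsilon$, then*
$$\mathrm{FC}^\star\asymp\big(d_1\kappa^{1/2}+d_2\kappa^{3/2}\big)\frac{L\Delta\sigma}{K\varepsilon^3}.$$

*(ii) If $\kappa^2\le KN\le\sigma^2/\varepsilon^2$ and $T\ge\kappa\sqrt{KN}$, then*
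$$\mathrm{FC}^\star\asymp\big(d_1\kappa^{1/2}+d_2\kappa\big)\sqrt{N/K}\;\frac{L\Delta}{\varepsilon^2}.$$

*(iii) If $KN\le\sigma^2/\varepsilon^2$ and $d_1\ge\kappa^2d_2$, then*
$$\mathrm{FC}^\star\asymp d_1\min\big\{N,\sqrt{\kappa N/K}\big\}\frac{L\Delta}{\varepsilon^2}.$$

The lower bounds on $T$ and $\sigma/\varepsilon$ required here all hold once $\varepsilon$ is small enough.

### C. Discussion and technical insights

**Finite differences of an optimal FO method can be suboptimal.** In (i) and (ii), the coefficient of $d_2$ is the FO complexity of [4]–[7]. The coefficient of $d_1$ is smaller, by a factor $\kappa$ in (i) and $\sqrt\kappa$ in (ii). For $d_1\gg d_2$, the gains over coordinate-wise ZOMA reach $\kappa^{5/2}$ and $\kappa^{3/2}$.

**Speedup can have a threshold.** In (iii), with $N$ fixed, the optimal per-agent cost does not improve with $K$ until $K\asymp\kappa/N$. Below this threshold, variance reduction also gives no gain, since Routine A is optimal with full sums.

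**Stronger regularity does not help in these regimes.** The lower bound uses strong concavity and individually smooth samples. The upper bounds need only the PL inequality and smoothness in mean square.

**The criterion matters for the powers of $\kappa$.** By (7) below, our upper bounds also give the game stationarity of [1]. For that weaker criterion we prove only a lower bound $\Omega(dT\sqrt{M_x})$ on the total cost; see Remark 1. It shows that the leading terms of coordinate-wise ZOMA are optimal in $d,K,N,\varepsilon$, but it says nothing about $\kappa$.

**The hybrid rate of [1] uses a different noise parameter.** Its factor $d^{3/4}$ treats the variance of the randomized estimator as a constant. That variance is in general of order $d\sigma^2$, so there is no conflict with Theorem 1.

## V. Conclusion

We determined the high-dimensional ZO query complexity of (1) under criterion (2) in three regimes. The two players' dimensions carry different powers of the condition number, and both powers are necessary. Our bounds do not match in general when $KN<\kappa^2$ and $d_1<\kappa^2d_2$. We also do not settle the low-dimensional case or the optimal number of rounds.

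## Appendix A. Basic Lemmas

**Lemma 1 (PL geometry [17], [18]).** *Let Assumptions 1–3 hold with $L=1$, and let $Y^\star(x)$ be the set of maximizers of $J(x,\cdot)$. Then $\operatorname{dist}(y,Y^\star(x))^2\le2\kappa G(z)$. Moreover, $\nabla P(x)=\nabla_xJ(x,y^\star)$ for every $y^\star\in Y^\star(x)$, and $\nabla P$ is $2\kappa$-Lipschitz.*

Both partial gradients of $J$ are $1$-Lipschitz, so
$$\|\nabla_xJ-\nabla P\|^2\le2\kappa G,\qquad\|\nabla_yJ\|^2\le2G\le\kappa\|\nabla_yJ\|^2.\tag{7}$$
Also, $P+\frac12\|\cdot\|^2$ is convex, being a maximum of convex functions.

**Lemma 2 (Gaussian tools).**

*(a) [19, Cor. 5.35] Let $q\ge16R$. With probability at least $1-2e^{-q/32}$, a $q\times R$ matrix with independent $\mathcal N(0,1/q)$ entries has all singular values in $[\frac12,\frac32]$.*

*(b) (Sudakov–Fernique [20, Thm. 2.2.3].) Let $X,Y$ be Gaussian vectors with $\mathbb EX=\mathbb EY$ and $\operatorname{Var}(X_i-X_j)\le\operatorname{Var}(Y_i-Y_j)$ for all $i,j$. Then $\mathbb E\max_iX_i\le\mathbb E\max_iY_i$.*

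## Appendix B. Proof of the Lower Bound

### A. Key lemmas

Let $\mathcal G$ be the event that $Z_0,\dots,Z_n$ and $n^{-1/2}\sum_{i\ge1}Z_i$ all satisfy the conclusion of Lemma 2(a). On $\mathcal G$,
$$\|v_l-v_{l'}\|>4\ \ (l\ne l'),\quad\|\bar V-V\|\le\tfrac38,\quad\|\bar V\|\le16,\quad\|V_i\|\le16\sqrt n .$$
In the next two proofs, $C$ does not depend on $A$ or $\theta_0$.

**Lemma 3 (Regularity).** *On $\mathcal G$, the following hold in the coordinates $(x,y)$, for an absolute constant $C_0\ge1$.*

*(a) If $\|W\|\le32\sqrt n$, then $H_W$ is $C_0$-smooth and $\|\nabla H_W-\nabla H_0\|\le C_0\sqrt n/\lambda$.*

*(b) $H$ is $\frac1{2\bar\kappa}$-strongly concave in $y$.*

*(c) For $J=H$, we have $U(0)\le C_0S$.*

*Proof.* All terms have locally Lipschitz gradients, so it suffices to bound Hessians almost everywhere.

(a) The Hessian of $F$ in $a$ is block tridiagonal with bounded blocks. At any point, $t$ interacts with at most two blocks. Because the keys are separated, at most one $\omega_j$ is locally nonconstant. Hence
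$$\|\nabla^2F\|\le C,\qquad\|\nabla_wF\|\le C.\tag{8}$$
The first three terms of $\Xi$ have bounded Hessians. The last has Hessian norm at most $2A$ in the variable $s'=\sqrt{\bar\kappa}s$.

Put $w'=\lambda w$ and $\ell'=\theta\sqrt{\bar\kappa}$. Then $s'$ and $w'$ are blocks of $(x,y)$. Up to sign, the term of (3) containing $W$ is
$$\frac{A}{\ell'\lambda}\langle W\pi_{\ell'}(s'),\pi_{\ell'}(w')\rangle .$$
Its gradient has norm at most $CA\|W\|/\lambda$, and its Hessian at most $CA\|W\|/(\ell'\lambda)$. Since $\ell'\lambda\ge\sqrt n$, part (a) follows.

(b) We work in $(s,w)$. For the term containing $\bar V$, the $sw$ and $ww$ Hessian blocks have norm at most $CA/\theta$. Its $ss$ block vanishes for $\|s\|\le4\theta$, and in that region $\nabla^2_{ss}\Xi\succeq\mathbf I$.

For $\|s\|>4\theta$, its $ss$ block has norm at most $CA\ell/\theta^2\le CA\sqrt{\bar\kappa}/\theta$. In that region $\nabla_{ss}^2\Xi\succeq(1-C+A\bar\kappa)\mathbf I$.

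Choose $A$ large and then $\theta_0$ large. We obtain $\nabla^2_{ss}H\preceq-\mathbf I$ and $\|\nabla^2_{sw}H\|\le\frac12$ in both regions. In the dual type, (8) also gives $\nabla^2_{ww}H\preceq-\mathbf I$. So $H$ is $\frac12$-strongly concave in $y/\sqrt{\bar\kappa}$.

(c) The clock integrals lie in $[0,1]$ for $j\ge1$, and those with $j\le0$ sum to at most $\frac12$. Hence $F\ge-CS$.

Take $s=\gamma(t)$, so that $\Xi=0$. In the primal type, the bracket in (3) is then at least $\frac12\|w\|^2-16\|w\|\ge-128$. In the dual type, take $w=0$ as well. Thus $P^\star\ge-CS-128A$.

Finally, $H(0)=F(0)\le0$, and (b) gives $G(0)\le\|\nabla_wF(0)\|^2\le C$. ∎

**Lemma 4 (No early stationary point).** *There is an absolute $\eta_0\in(0,1)$ such that the following holds on $\mathcal G$. If the gradient of $H$ in $(a,t,w,s)$ has norm at most $\eta_0$, then $\rho_S\le1$.*

*Proof.* We first locate $w$ and $s$. We have
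$$\nabla_wH=\nabla_wF+\varsigma A\big(w-\theta^{-1}D\pi_\ell(w)^\top\bar V\pi_\theta(s)\big).\tag{9}$$
By (8), this gives $\|w\|\le C$.

If $s$ is replaced by $\gamma(t)$, then $\nabla_s\Xi=0$ and $\|\nabla_sH\|\le CA/\theta$. Strong concavity in $s$ therefore gives
$$\|s-\gamma(t)\|\le\delta:=2\eta_0+CA/\theta .$$
The choice of $\eta_0$ and $\theta_0$ makes $\delta$ as small as we wish. Both cutoffs then act as the identity near the given point. From $\partial_tH=\partial_tF+\langle s-\gamma,\gamma'\rangle$ and (9), we obtain
$$|\partial_tF|\le\eta_0+C\delta<1,\qquad\Big\|w-\frac{V\gamma(t)}\theta\Big\|\le\frac CA+\frac{16\delta}\theta+\frac38<1.\tag{10}$$

Next suppose $\rho_j>1$, and differentiate $F$ in $a_j$ along $(a_j-u_j)/\rho_j$. The term $(\|a_j\|-8)_+^2$ contributes at least $2(\|a_j\|-8)_+^2/\rho_j$. This is nonnegative, and it exceeds $1$ when $\rho_j\ge32$. Every other term is nondecreasing in $\rho_j$. When $\rho_j\le32$, the factor $\psi(\rho_j)$ contributes $\chi_j$. Since $\eta_0<1$,
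$$\rho_j>1\ \Longrightarrow\ \chi_j<1.\tag{11}$$

In particular, $\rho_j>1$ forces $\phi(\rho_j/2)<1$, so $\rho_j>2$ and $\phi_j=0$. Every $\phi_j$ is therefore $0$ or $1$. By (11) again, $\phi_j=0$ implies $\phi_{j+1}=0$.

Assume $\rho_S>1$, and let $j\le S$ be the first index with $\phi_j=0$. Since $\phi_{j-1}=1$, (11) gives $\omega_j<1$. Hence $j=4\theta l$ for some $l$, and $\|w-v_l\|>1$.

On the other hand, $\partial_tF=-1$ for $t\le j-1$, and $\partial_tF=1$ for $t\ge j$. So (10) forces $t\in(j-1,j)$, where $V\gamma(t)/\theta=v_l$. Then (10) gives $\|w-v_l\|<1$, a contradiction. ∎

**Lemma 5 (Cost of the keys).** *Let an algorithm make at most $\Gamma=\lfloor nqR/1600\rfloor$ evaluations of functions $H_{\mu V_i}$. It chooses the point, the index $i$ and the scalar $\mu$ adaptively. The probability that $\mathcal G$ holds and some evaluated point has $\rho_S\le1$ is at most*
$$\Gamma S\,2^{-r}+(\Gamma e^{-q/2})^R .$$

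*Proof.* Fix the algorithm's random seed.

*Step 1: a simulated oracle.* While lock $l$ is the first closed lock, the simulator has disclosed $v_1,\dots,v_{l-1}$ and all $u_j$ with $j<4\theta l$. It handles a query as follows.

- If $\|w-v_l\|<2$, it opens lock $l$ and makes the corresponding disclosures. At most one lock opens per query.
- It discloses the Frobenius product $\langle X,V_i\rangle$, where $X=\pi_\ell(w)\pi_\theta(s)^\top$.
- It answers with (3), after setting $\phi_j$ and $\phi(\rho_j/2)$ to zero for undisclosed $u_j$, and $\omega_j$ to zero for closed locks.

These substitutions make $\chi_j=0$ for every undisclosed $u_j$. The answer thus depends only on disclosed data.

Suppose that $\mathcal G$ holds and $\rho_j\ge4$ for all undisclosed $u_j$. Then the answer is the true value. Indeed, the first closed lock has $\omega_j=0$: either it failed the test, or the preceding lock has just opened and the keys are separated. The factor $\omega_j$ of any later lock is multiplied by $\phi_{j-1}=0$.

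Given the simulated history, an undisclosed $u_j$ is still uniform on its ball. So it lies within distance $4$ of the queried $a_j$ with probability at most $2^{-r}$. Exclude these events, which have total probability at most $\Gamma S2^{-r}$. On the rest of $\mathcal G$ the simulated and true runs coincide, and a point with $\rho_S\le1$ can occur only if all $R$ locks open.

*Step 2: fixing the opening times.* Condition on all $u_j$. There are at most $\Gamma^R$ sequences of opening times $\tau_1<\dots<\tau_R$. Fix one. In the *forced run*, lock $l$ opens just after query $\tau_l$ is chosen, whatever that query is.

If the simulated run has these opening times, it equals the forced run. In that case the forced run satisfies all the events
$$\mathcal A_l=\{\|w_{\tau_l}-v_l\|<2\},\qquad l=1,\dots,R.$$
We bound their joint probability in the forced run, without conditioning on $\mathcal G$.

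Apply Gram–Schmidt to the matrices $X$ used with each index $i$, replacing redundant ones by zero. This preserves the disclosed information. By rotational invariance of $Z_i$, each new observation equals $\langle X_\tau,V\rangle$ plus $\mathcal N(0,n/(16q))$ noise that is independent of $V$ and of the past.

The entries of $V$ have prior variance $100/q$, and $X_\tau$ is a function of the history. By Bayes' formula, the undisclosed keys are conditionally Gaussian when query $\tau$ is chosen. Their precision matrix is $q/100$ times the corresponding principal submatrix of
$$\Lambda_\tau=\mathbf I+\frac{1600}n\sum_{\tau'<\tau}\operatorname{vec}(X_{\tau'})\operatorname{vec}(X_{\tau'})^\top .$$

*Step 3: a determinant bound.* Let $(100/q)\Sigma_l$ be the conditional covariance of $v_l$ when query $\tau_l$ is chosen. Let $\Lambda^{(l)}$ be the principal submatrix of $\Lambda_{\Gamma+1}$ belonging to keys $l,\dots,R$, with $\det\Lambda^{(R+1)}=1$.

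Since $\Lambda_{\tau_l}\preceq\Lambda_{\Gamma+1}$, the matrix $\Sigma_l$ dominates the first diagonal block of $(\Lambda^{(l)})^{-1}$. By the Schur complement formula, that block has determinant $\det\Lambda^{(l+1)}/\det\Lambda^{(l)}$. Hence, on every path,
$$\prod_{l=1}^R\det\Sigma_l\ge\frac1{\det\Lambda_{\Gamma+1}}\ge e^{-\operatorname{tr}(\Lambda_{\Gamma+1}-\mathbf I)}\ge e^{-1600\Gamma/n}\ge e^{-qR}.\tag{12}$$

A ball of radius $2$ in $\mathbb R^q$ has volume at most $(8\pi e/q)^{q/2}$. Multiplying by the maximum of the Gaussian density bounds the conditional probability of $\mathcal A_l$ by
$$(4e/100)^{q/2}(\det\Sigma_l)^{-1/2}\le e^{-q}(\det\Sigma_l)^{-1/2}.$$
Successive conditioning gives $\mathbb E\prod_l\mathbf 1_{\mathcal A_l}(\det\Sigma_l)^{1/2}\le e^{-qR}$. By (12), all the $\mathcal A_l$ hold with probability at most $e^{-qR/2}$. Summing over the opening times completes the proof. ∎

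### B. Proof of Theorem 1

Translate so that $z_0=0$. Take $q=\lfloor d_1/2\rfloor$ in the primal type and $q=\lfloor d_2/2\rfloor$ in the dual type. For a small constant $c$, set
$$\bar\kappa=\frac{\kappa}{2C_0},\qquad N'=\max\Big\{1,\min\Big\{N,\Big\lfloor\frac{c\lambda^2\sigma^2}{K\varepsilon^2}\Big\rfloor\Big\}\Big\},\qquad n=KN',$$
$$R=\lfloor cT/\theta\rfloor,\qquad r=\lceil\log_2(20\Gamma S)\rceil .$$
Then $n\asymp M_x$ in the primal type and $n\asymp M_y$ in the dual type. In both types $\theta\le C(1+\sqrt{M_x/\kappa})$, so (4) gives $R\ge1$.

Condition (4) also ensures that the variables fit into $\mathbb R^{d_1}\times\mathbb R^{d_2}$, and that
$$\Gamma\ge2,\qquad\Gamma e^{-q/2}\le\tfrac1{20},\qquad\Pr(\mathcal G)\ge0.9 .$$
Unused coordinates of $x$ are ignored. For unused coordinates of $y$ we subtract half their squared norm.

Give each agent $N'$ of the matrices $V_i$. In the stochastic setting, a sample selects one of them uniformly. In the finite-sum setting, repeat each one $\lfloor N/N'\rfloor$ times with multiplier $\mu=N/(N'\lfloor N/N'\rfloor)\le2$, and use $W=0$ for the remaining samples. Since $H_W$ is affine in $W$, the global mean is $H$.

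The sample functions are
$$\frac{L\varrho^2}{C_0}H_W(z/\varrho),\qquad\varrho=\frac{2C_0\varepsilon}{\eta_0L}.$$
On $\mathcal G$, Lemma 3 shows that they are $L$-smooth and that $J$ is $\nu$-strongly concave. It also gives $U(0)\le CS\varepsilon^2/L\le\Delta$. The local variance is zero if $N'=1$, and otherwise at most $C\varepsilon^2n/\lambda^2\le\sigma^2$. So Assumptions 1–3 hold.

Applying Lemma 4 at the maximizer in $y$ shows that $\|\nabla P(\hat x)\|\le2\varepsilon$ forces $\rho_S\le1$ at $\hat x/\varrho$.

Suppose the algorithm makes at most $(\Gamma-1)/4$ queries in expectation on every admissible instance. Stop it after $\Gamma-1$ queries, and treat its output as one more query. By Markov's inequality, used twice, it reaches $\rho_S\le1$ with probability at least $\frac12$ on each instance in $\mathcal G$. The event in Lemma 5 then has probability at least $0.45$. That lemma bounds it by $0.1$, a contradiction.

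The expected number of queries is therefore at least of order
$$\Gamma\asymp\frac{qnT}\theta\asymp qT\min\{n,\lambda\sqrt{\kappa n}\}.$$
The two types give the two terms of the theorem, and the larger term is at least half their sum. ∎

**Remark 1.** Lemma 4 uses only $\|\nabla_xH\|^2+\bar\kappa\|\nabla_yH\|^2\le\eta_0^2$. Theorem 1 therefore also holds for the criterion $\mathbb E[\|\nabla_xJ\|^2+\kappa\|\nabla_yJ\|^2]\le\varepsilon^2$. With $\bar\kappa=1$, the same proof gives $\Omega(dT\sqrt{M_x})$ for unweighted game stationarity, provided (4) holds and $T\ge C\sqrt{M_x}$.

## Appendix C. Proof of the Upper Bounds

We keep $L=1$. The symbols of Appendix B are not carried over.

We first justify the use of derivatives. By Assumption 2, a forward difference with step $\mu$ along a direction $o$ in one block has root-mean-square error at most $\mu\|o\|^2/2$. Samples and directions are drawn independently of the current state, so each update is Lipschitz in mean square. By induction over the finitely many iterations, the finite-difference run stays within $C'\mu$ in $L^2$ of the run with exact derivatives. Here $C'$ depends only on the known parameters.

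The function $G$ is smooth and nonnegative, so $\sqrt G$ is Lipschitz, and hence so is $\sqrt{\mathcal E}$. A small enough $\mu$ therefore preserves (2) up to a constant factor.

### A. Key lemmas

For fixed $x$, define the convex remainder
$$\mathcal R(h)=P(x+h)-P(x)-\langle\nabla P(x),h\rangle+\tfrac12\|h\|^2 .$$
Lemma 1 gives $0\le\mathcal R(h)\le2\kappa\|h\|^2$. Smoothness of $J$ gives
$$G(x+h,y)\le G(x,y)+\langle\nabla P(x)-\nabla_xJ(x,y),h\rangle+\mathcal R(h).\tag{13}$$

**Lemma 6 (Average curvature).** *If $h$ is a centered Gaussian vector with covariance at most $s^2\mathbf I$, then $\mathbb E\mathcal R(h)\le2s^2(d_1+\kappa d_2)$.*

*Proof.* Fix $y_0\in Y^\star(x)$, and let $y_h$ be a point of $Y^\star(x+h)$ nearest to $y_0$. By Lemma 1 and (13),
$$\tfrac1{2\kappa}\|y_h-y_0\|^2\le G(x+h,y_0)\le\mathcal R(h).$$
The map $a(y)=\nabla_xJ(x,y)-\nabla P(x)$ is $1$-Lipschitz. Since $P(x+h)=J(x+h,y_h)$ and $J(x,y_h)\le P(x)$,
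$$\mathcal R(h)\le\langle a(y_h),h\rangle+\|h\|^2 .$$
Write $\mathcal R=2\mathcal R-\mathcal R$ and use both bounds. This gives
$$\mathcal R(h)\le2\|h\|^2+\sup_y\Big\{2\langle a(y),h\rangle-\tfrac1{2\kappa}\|y-y_0\|^2\Big\}.$$

Let $o$ be standard Gaussian in $\mathbb R^{d_2}$. Apply Lemma 2(b) on finite sets of $y$, and pass to the limit by monotone convergence. The expected supremum does not decrease when $\langle a(y),h\rangle$ is replaced by $s\langle y-y_0,o\rangle$. The new supremum equals $2\kappa s^2\|o\|^2$, which has mean $2\kappa s^2d_2$. ∎

**Lemma 7 (Routine A).** *After $I$ iterations from $z_0$, the output satisfies*
$$\mathbb E\,\mathcal E\le C\big(\kappa^2U(z_0)/I+\varepsilon^2\big),\qquad\mathbb E\,U\le U(z_0)+CI\varepsilon^2/\kappa^2 .$$
*Each iteration uses $O(B/\kappa^2)$ queries.*

*Proof.* Put $h=x^+-x$, $a=\nabla_xJ(z)$ and $b=\nabla P(x)$. Then $\mathbb Eh=-\eta a$.

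Condition on $g\ne0$. Let $\omega_i=\langle o_i,g\rangle/\|g\|$ and $\bar\omega=m_0^{-1}\sum_i\omega_i^2$. Then $h=-\eta\bar\omega g+h'$. Given the $\omega_i$, the vector $h'$ is centered Gaussian with covariance at most $(\eta^2\bar\omega\|g\|^2/m_0)\mathbf I$.

Convexity gives $\mathcal R(h)\le\frac12\mathcal R(-2\eta\bar\omega g)+\frac12\mathcal R(2h')$. By Lemma 6 and $\mathbb E\bar\omega^2\le3$,
$$\mathbb E\mathcal R(h)\le C\eta^2\Big(\kappa+\frac{d_1+\kappa d_2}{m_0}\Big)\mathbb E\|g\|^2\le C\eta^2\kappa^2(\|a\|^2+\varepsilon^2).$$

Given $x^+$, smoothness and the PL inequality give
$$\mathbb EG(z^+)\le(1-1/\kappa)\,G(x^+,y)+\varepsilon^2/\kappa^2 .$$
Combining this with (13) and the definition of $\mathcal R$, we get
$$\mathbb EU(z^+)\le U-\frac G\kappa-\eta\langle a,b\rangle+\Big(1-\frac1\kappa\Big)\eta\langle a-b,a\rangle+2\mathbb E\mathcal R(h)+\frac{\varepsilon^2}{\kappa^2}.$$

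The two inner-product terms sum to
$$\eta\Big[-\|b\|^2-\tfrac1\kappa\langle b,a-b\rangle+\big(1-\tfrac1\kappa\big)\|a-b\|^2\Big]\le-\tfrac\eta2\|b\|^2+\eta\|a-b\|^2 .$$
By (7), $\|a-b\|^2\le2\kappa G$. For $\eta=c/\kappa^2$ with $c$ small, we conclude that
$$\mathbb EU(z^+)\le U-\tfrac\eta4\mathcal E+C\varepsilon^2/\kappa^2 .$$
Telescoping gives both bounds. An iteration uses $O(m_0M_x+d_2m(\varepsilon/\kappa))=O(B/\kappa^2)$ queries. ∎

**Lemma 8 (Routine B).** *After $I$ iterations from $z_0$, the output satisfies*
$$\mathbb E\big[\|\nabla_xJ\|^2+\kappa\|\nabla_yJ\|^2\big]\le\frac{C\kappa}I\Big(U(z_0)+\|\nabla_xJ(z_0)\|^2+b_x\varepsilon^2\Big)+C\varepsilon^2 .$$
*Initialization uses $O(B)$ queries. Each iteration uses $O(d_1b_x+d_2b_y)$ queries in expectation.*

*Proof.* The query counts follow from $p_\bullet M_\bullet\le b_\bullet$.

*Step 1: estimator errors.* Let $e_\bullet=g^\bullet-\nabla_\bullet J(z)$. The current state determines $z^+$. Conditionally on it, Assumptions 2 and 3 give
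$$\mathbb Ee_\bullet^+=(1-p_\bullet)e_\bullet,\qquad\mathbb E\|e_\bullet^+\|^2\le(1-p_\bullet)\|e_\bullet\|^2+p_\bullet\delta_\bullet^2+\frac{\|z^+-z\|^2}{b_\bullet},\tag{14}$$
$$\mathbb E\|e_x^+-e_x\|^2\le p_x(\|e_x\|^2+\varepsilon^2)+\|z^+-z\|^2.\tag{15}$$

*Step 2: absorbing $e_x$ into the center.* Define
$$\tilde\zeta=\zeta-\tfrac12e_x,\qquad r=x-\tilde\zeta,\qquad u=\nabla_xJ(z)+2r,\qquad v=\nabla_yJ(z).$$
Then $x^+=x-\alpha u$ holds exactly. The shifted center moves by
$$\tilde\zeta^+-\tilde\zeta=\beta\big(r-\tfrac12e_x\big)-\tfrac12(e_x^+-e_x).$$
Since $p_x\le\beta$, (14) and (15) give
$$\big\|\mathbb E(\tilde\zeta^+-\tilde\zeta)-\beta r\big\|\le\tfrac\beta2\|e_x\|,\tag{16}$$
$$\mathbb E\|\tilde\zeta^+-\tilde\zeta\|^2\le C\big(\beta^2\|r\|^2+\beta\|e_x\|^2+\beta\varepsilon^2+\|z^+-z\|^2\big).\tag{17}$$

*Step 3: the potential.* We use the potential of [8], [12], evaluated at the shifted center. Put
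$$\hat J=J(x,y)+\|x-\tilde\zeta\|^2,\qquad\Psi=\min_x\hat J,\qquad\Phi=\min_x\{P(x)+\|x-\tilde\zeta\|^2\},$$
$$\mathcal V=\hat J-2\Psi+2\Phi .$$
Since $\Psi\le\hat J$ and $\Psi\le\Phi$, we have $\mathcal V\ge\Phi\ge P^\star$.

Both minimizations are $1$-strongly convex. Their minimizers $\bar x$ and $\check x$ are therefore $C$-Lipschitz in $(y,\tilde\zeta)$, and $\mathcal V$ is $C$-smooth in $(x,y,\tilde\zeta)$. Its gradients are
$$\nabla_x\mathcal V=u,\qquad\nabla_y\mathcal V=v-2\nabla_yJ(\bar x,y),\qquad\nabla_{\tilde\zeta}\mathcal V=-2r+4(\bar x-\check x).$$

Strong convexity gives $\|x-\bar x\|\le\|u\|$. Together with $\Psi\le\Phi$, it also gives
$$\tfrac12\|\bar x-\check x\|^2\le P(\bar x)+\|\bar x-\tilde\zeta\|^2-\Psi=G(\bar x,y)\le\tfrac\kappa2(\|u\|+\|v\|)^2 .$$
With $\Upsilon=\|u\|^2+\|v\|^2$, it follows that
$$\|\nabla_y\mathcal V+v\|\le2\|u\|,\qquad\|\nabla_{\tilde\zeta}\mathcal V+2r\|^2\le32\kappa\Upsilon.\tag{18}$$

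*Step 4: descent.* The $x$-step contributes $-\alpha\|u\|^2$ to first order. By (16), (18) and Young's inequality,
$$\langle\nabla_y\mathcal V,y^+-y\rangle\le\tfrac\alpha{10}\big(-\tfrac12\|v\|^2+5\|u\|^2+2\|e_y\|^2\big),$$
$$\langle\nabla_{\tilde\zeta}\mathcal V,\mathbb E(\tilde\zeta^+-\tilde\zeta)\rangle\le\beta\big(-\|r\|^2+\|e_x\|^2+32\kappa\Upsilon\big).$$
Note that $32\kappa\beta=\alpha/40$. Adding the second-order terms with (17), we obtain
$$\mathbb E\mathcal V^+\le\mathcal V-\tfrac\alpha{40}\Upsilon-\beta(1-C_1\beta)\|r\|^2+C_1\beta(\|e_x\|^2+\varepsilon^2)+\tfrac\alpha5\|e_y\|^2+C_1\|z^+-z\|^2,$$
where $C_1$ does not depend on $\alpha\le1$.

Define
$$\mathcal W=\mathcal V-P^\star+C_1b_x\|e_x\|^2+\alpha b_y\|e_y\|^2\ge0 .$$
Apply (14), using $b_xp_x=\beta$ and $b_yp_y=1$. Also use $\|z^+-z\|^2\le\alpha^2(\Upsilon+\|e_y\|^2)$. For a small absolute $\alpha$, this gives
$$\mathbb E\mathcal W^+\le\mathcal W-\tfrac\alpha{80}\Upsilon-\tfrac\beta2\|r\|^2+C\varepsilon^2/\kappa .$$
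Since $\nabla_xJ=u-2r$, the two negative terms sum to at most $-\frac c\kappa(\|\nabla_xJ\|^2+\kappa\|\nabla_yJ\|^2)$.

It remains to bound the initial potential. From $\hat J-\Psi\le\frac12\|u\|^2$ and $\Phi\le P(x)+\|r\|^2$, we get
$$\mathcal V-P^\star\le U+\|u\|^2+\|r\|^2 .$$
Initially $r=e_x/2$, and we always have $b_y\le3\kappa b_x$. Hence $\mathbb E\mathcal W_0\le C(U(z_0)+\|\nabla_xJ(z_0)\|^2+b_x\varepsilon^2)$. Telescoping completes the proof. ∎

### B. Proof of Theorem 2

It suffices to reach $\mathbb E\,\mathcal E\le C\varepsilon^2$, since replacing $\varepsilon$ by $c\varepsilon$ changes the bounds by constant factors. Lemma 7 with $I=\lceil\kappa^2T\rceil$ proves (5). For (6) we use three phases.

*Phase 1.* Run Routine A for $\lceil\kappa^2\rceil$ iterations, at cost $O(B)$. By Lemma 7, (7) and $T\ge1$, the output satisfies $\mathbb E[U+\|\nabla_xJ\|^2]\le C\Delta$.

*Phase 2.* From that point, run Routine B for $\lceil\kappa(T+b_x)\rceil$ iterations. By Lemma 8, its output $z_1$ satisfies
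$$\mathbb E\big[\|\nabla_xJ(z_1)\|^2+\kappa\|\nabla_yJ(z_1)\|^2\big]\le C\varepsilon^2.\tag{19}$$
The iterations cost $O(\kappa(T+b_x)(d_1b_x+d_2b_y))$ queries. If $b_x\le T$, this is within the first term of (6). Otherwise $b_x\ge2$, and the cost is $O(d_1M_x+d_2\sqrt{\kappa M_xM_y})=O(B)$.

*Phase 3.* Let $J'=J+\|x-x_1\|^2$, and define $P'$ and $U'$ accordingly. This problem has smoothness constant $3$ and the same $\nu$, $\sigma$ and $G$. Its value function $P'$ is $1$-strongly convex. Moreover,
$$\min P'\ge\min_xJ'(x,y_1)\ge J(z_1)-\tfrac12\|\nabla_xJ(z_1)\|^2 .$$
Hence $U'(z_1)\le2G(z_1)+\frac12\|\nabla_xJ(z_1)\|^2$. By (7) and (19), $\mathbb EU'(z_1)\le C\varepsilon^2$.

Run Routine A on $J'/3$ from $z_1$ for $\lceil\kappa^2\rceil$ iterations, at cost $O(B)$. By Lemma 7, its output $\hat z$ satisfies $\mathbb E[\|\nabla P'(\hat x)\|^2+\kappa G(\hat z)]\le C\varepsilon^2$. Strong convexity gives
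$$\|\hat x-x_1\|\le\|\nabla P'(\hat x)\|+\sqrt{2U'(z_1)} .$$
Since $\nabla P(\hat x)=\nabla P'(\hat x)-2(\hat x-x_1)$, we conclude that $\mathbb E\,\mathcal E(\hat z)\le C\varepsilon^2$. This proves (6).

*Rounds.* Each iteration takes $O(D)$ rounds. This gives the stated count for (5), and for (6) when $b_x\le T+\kappa$.

If $b_x>T+\kappa$, we run Phase 2 with larger mini-batches and fewer iterations. Let $I=\lceil\kappa(T+\kappa)\rceil$. Use $p_x=\beta/(T+\kappa)$ and $p_y=\max\{1/b_y,1/I\}$, and take mini-batch sizes $\max\{b_\bullet,\lceil M_\bullet/I\rceil\}$.

In the proof of Lemma 8, replace the weights $C_1b_x$ and $\alpha b_y$ in $\mathcal W$ by $C_1\beta/p_x$ and $\alpha/p_y$. We still have $p_x\le\beta$. The products of refresh probability and mini-batch size are at least $\beta$ for $x$ and at least $1$ for $y$. So the descent inequality is unchanged.

The initial error terms are now $O((T+\kappa)\varepsilon^2)$, so (19) holds after $I$ iterations. Their expected cost is $O(I(d_1b_x+d_2b_y)+d_1M_x+d_2M_y)$. Since $I=O(\kappa b_x)$, this is $O(B)$ as in Phase 2. Thus (6) is attained in $O(D(\kappa T+\kappa^2))$ rounds in every case. ∎

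### C. Proof of Corollary 1

(i) Here $M_x\asymp\sigma^2/\varepsilon^2\ge\kappa$ and $M_y\asymp\kappa\sigma^2/\varepsilon^2\ge\kappa^2$. So Theorem 1 matches the first term of (6). The condition on $T$ absorbs $B\asymp(d_1+d_2\kappa^4)\sigma^2/\varepsilon^2$.

In (ii) and (iii), all large batches have size $n=KN$, and $B=(d_1+\kappa^2d_2)n$.

(ii) Since $n\ge\kappa^2$, Theorem 1 matches the first term of (6). The condition $T\ge\kappa\sqrt n$ absorbs $B$.

(iii) Here $B\le2d_1n$. If $n\le\kappa$, then (5) matches Theorem 1. If $n>\kappa$, then (6) matches it, because $d_2\kappa\le d_1$ and (4) gives $n\le T\sqrt{\kappa n}$.

Dividing by $K$ gives the per-agent costs. ∎
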